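# Roundness of Minima in Deep Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

The largest Hessian eigenvalue at a minimum limits the step size of gradient descent, and the smallest nonzero one limits its speed. For linear networks, the least possible value of the former is known exactly. We ask whether all the other nonzero eigenvalues can be raised to meet it, and call a minimum *round* if they coincide. The answer changes at depth five. For every positive definite input covariance and every full-rank target, a network with at least five layers, none narrower than its input or output, has a minimum that is both flattest and round. Below depth five, we determine exactly which architectures have such a minimum for generic data. For a $d\times d$ target, the least width is $d+\lceil (d-1)/(L-1)\rceil$ at depth $L\le4$, and $d$ at every larger depth. At width $d$, the best condition number of a flattest minimum is, in the worst case over the data, infinite at depth two, exactly $2$ at depth three, between $1.03$ and $1.1$ at depth four, and $1$ thereafter. For whitened inputs, we construct round minima whose factors stay bounded however ill-conditioned the target is.

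## 1 Introduction

An overparameterized model has many global minima, and gradient descent (GD) behaves differently near each of them. A minimum is linearly stable only if its *sharpness*, the largest Hessian eigenvalue, is at most $2/\eta$, where $\eta$ is the step size (Wu et al., 2018). This has motivated the study of *flat* minima, which are the global minima of least sharpness.

Kamber and Parhi (2025) express the sharpness of any minimizer of deep matrix factorization through a sum of Kronecker products, one for each layer. Bounding the summands separately gives them a sufficient condition for flatness, and they show by a depth-3 example that it is not necessary. In that example, one layer contributes more than its share of curvature in some direction while the other layers contribute less. We ask whether this compensation can be made exact in all directions at once.

> *Can a flat minimum have the same curvature in every direction transverse to the set of minimizers?*

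We call a minimum with equal transverse curvatures *round*. The familiar flat minima can be far from round. For whitened inputs and an invertible target $M$, the balanced minima have condition number $\operatorname{cond}(M)^{2-2/L}$, which worsens with the depth $L$. A parameter count is also discouraging: with $d\times d$ layers, roundness imposes on the order of $d^4$ equations on $Ld^2$ weights. Nevertheless, five layers suffice in every dimension, and four do not. Table 1 summarizes the square case.

**Table 1.** Flat minima for invertible $d\times d$ targets, $d\ge2$. The last column is a supremum over dimensions, targets and input covariances.

| Depth | Least width with a flat round minimum (generic data) | Best condition number of a flat minimum at width $d$ |
|---|---|---|
| $2$ | $2d-1$ | $\infty$ |
| $3$ | $d+\lceil (d-1)/2\rceil$ | $2$ |
| $4$ | $d+\lceil (d-1)/3\rceil$ | in $(1.03,\,1.1]$ |
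| $\ge5$ | $d$ | $1$ |

### 1.1 Contributions

- From depth five on, some flat minimum is round. No alignment between the target and the input covariance is needed (Theorem 3.1).
- Below depth five, generic data admit a flat round minimum **if and only if** the widths satisfy explicit inequalities (Theorem 3.3). This gives the least width at every depth, for rectangular targets as well (Corollary 3.4).
- Three layers are necessary and sufficient for flat minima with square layers to achieve a condition number bounded independently of the data. The optimal bound at depth three is $2$ (Theorem 4.1).
- For whitened inputs, we construct flat round minima with bounded factors for targets of any rank (Theorem 5.1). In this setting the threshold remains at depth five even if flatness is dropped (Theorem 5.2).

### 1.2 Related Work

**Flat Minima.** Mulayoff and Michaeli (2020) derived the Kronecker structure of the Hessian and the least sharpness for whitened inputs. The closest work to ours is that of Fang et al. (2026). They computed the least sharpness for every input covariance, found a rigidity property of flat minima, and described all flat minima for two layers and for one output. We use the first two results (Section 2.2). These works optimize the top eigenvalue, whereas we attain their optimum while prescribing the entire spectrum. MacDonald and Vidal (2026) described the flat minima of matrix factorization at which the top eigenvalue is simple. At ours, it has the largest possible multiplicity.

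**Conditioning.** Ghosh et al. (2025) computed the Hessian spectrum at balanced minima. Zhao et al. (2024) bounded the Gauss–Newton condition number from above by a quantity that is at least the condition number of the inputs. Deng et al. (2026) showed that balanced networks can develop a spectral gap of order $L$ even on whitened data. Our results show that neither depth nor the data forces ill-conditioning on a flat minimum.

**Overparameterization as Preconditioning.** Arora et al. (2018) interpreted the depth of a balanced network as a preconditioner. Hu et al. (2020) used isometric layers to control this preconditioner at initialization. Our use of extra width is a variant of the unitary dilation of a contraction (Halmos, 1950). The depth-five constructions instead rely on cancellation between layers.

## 2 Notation and Problem Setup

We write $[n]=\{1,\dots,n\}$, $\otimes$ for the Kronecker product, $\sigma_{\max}$ for the spectral norm, and $\preceq$ for the positive semidefinite order. Let $M\in\mathbb R^{d_L\times d_0}$ have rank $r\ge1$, let $\Sigma\succ0$, and put $T=M^\top M$. For $L\ge2$ and $w=(W_1,\dots,W_L)$ with $W_k\in\mathbb R^{d_k\times d_{k-1}}$, consider

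$$
\mathcal L(w)=\big\|(M-W_L\cdots W_1)\Sigma^{1/2}\big\|_F^2 .
$$

Up to an additive constant, this is the squared-error loss of a linear network with input covariance $\Sigma$ and least-squares solution $M$. Deep matrix factorization is the case $\Sigma=I$.

We assume that $d_k\ge\min\{d_0,d_L\}$, so the set of minimizers is $\Omega=\{w:W_L\cdots W_1=M\}$. Let $\lambda_\star$ be the least sharpness on $\Omega$, and let $\Omega_F$ be the set of minimizers attaining it.

### 2.1 The Hessian at a Minimizer

Define

$$
A_k=W_L\cdots W_{k+1},\qquad C_k=W_k\cdots W_1,\qquad P_k=C_k^\top C_k,\qquad Q_k=A_kA_k^\top ,
$$

where empty products are identities. Thus $P_0=I$ and $Q_L=I$. Let $J$ be the Jacobian of $f(w)=\operatorname{vec}\big((W_L\cdots W_1-M)\Sigma^{1/2}\big)$. Its $k$th block is $\Sigma^{1/2}C_{k-1}^\top\otimes A_k$. On $\Omega$, the Hessian is $2J^\top J$, so its nonzero eigenvalues are those of

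$$
H=2JJ^\top=2(\Sigma^{1/2}\otimes I)\,K\,(\Sigma^{1/2}\otimes I),\qquad K=\sum_{k=1}^LP_{k-1}\otimes Q_k. \tag{1}
$$

The matrix $K$ is the one in Theorem 3.1 of Kamber and Parhi (2025).

**Definition 2.1.** A minimizer is *round*, with sharpness $\lambda$, if $H=\lambda I$. Equivalently, its Hessian is $\lambda$ times an orthogonal projection of rank $d_0d_L$.

If $M$ has full rank, then the first or last term of $K$ is positive definite. The *condition number* $\kappa(w)=\lambda_{\max}(H)/\lambda_{\min}(H)$ is then finite on $\Omega$, and $w$ is round exactly when $\kappa(w)=1$.

### 2.2 Flat Minima

Fang et al. (2026, Theorem 1) proved that

$$
\lambda_\star=2\min_{a>0}\lambda_{\max}\Big(\Sigma^{1/2}\big(a^{L-1}I+(L-1)a^{-1}T\big)\Sigma^{1/2}\Big). \tag{2}
$$

Multiplying every factor by $c>0$ and $M$ by $c^L$ multiplies $H$ by $c^{2L-2}$ and the minimizing $a$ by $c^2$. This preserves flatness, roundness and $\kappa$. **We therefore normalize $M$ so that $a=1$ minimizes (2).** For $\Sigma=I$, this means that $\sigma_{\max}(M)=1$ and $\lambda_\star=2L$. Put

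$$
G=\tfrac12\lambda_\star\Sigma^{-1},\qquad \Delta=G-I-(L-1)T .
$$

By (2), $\Delta$ is positive semidefinite and singular. By (1), a minimizer is flat if and only if $K\preceq G\otimes I$. It is flat and round if and only if

$$
K=G\otimes I. \tag{3}
$$

Call $v\in\ker\Delta$ *critical* if $\|v\|=\|Mv\|=1$. The following rigidity property is due to Fang et al. (2026, Theorems 1 and 4), and to Mulayoff and Michaeli (2020) for $\Sigma=I$. Appendix A proves it in our notation.

**Lemma 2.2.** *A critical vector exists. If $v$ is critical and $w\in\Omega_F$, then $P_kv=Tv$ and $Q_kMv=Mv$ for all $k\in[L-1]$.*

## 3 Round Minima

We begin with existence.

**Theorem 3.1.** *Let $L\ge5$ and $d_k\ge d_0+d_L-r$ for all $k\in[L-1]$. For every $\lambda\ge\lambda_\star$, there is a round minimum with sharpness $\lambda$. In particular, some flat minimum is round.*

For a full-rank target, the width condition reads $d_k\ge\max\{d_0,d_L\}$. The proof appears in Appendix B.1, but the mechanism is easy to see when $L=5$ and $M$ is invertible. For $0\preceq Y\prec I$, take

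$$
W_1=M,\qquad W_2^{-1}=W_3=(I+Y)^{1/2},\qquad W_4^{-1}=W_5=(I-Y)^{1/2}.
$$

Layers two and four contribute $T\otimes(I+Y)$ and $T\otimes(I-Y)$ to $K$, so their dependence on $Y$ cancels. What remains is

$$
K=\big(I+2T+2M^\top(I-Y^2)^{-1}M\big)\otimes I .
$$

The choice $Y^2=Z(2I+Z)^{-1}$ with $Z=M^{-\top}\Delta M^{-1}$ gives (3).

With fewer layers, roundness requires extra width.

**Definition 3.2.** The data $(M,\Sigma)$ are *generic* if

1. $M$ has full rank;
2. $T$ and $\Sigma$ have no common eigenvector;
3. the top eigenvalue of $\Sigma+c\,\Sigma^{1/2}T\Sigma^{1/2}$ is simple for every $c>0$.

For $d_0\ge2$, Lebesgue-almost all data are generic (Lemma A.3).

**Theorem 3.3.** *Let $d_0\ge2$ and let the data be generic. At any depth, a flat round minimum can exist only if*

$$
d_1\ge d_0\qquad\text{and}\qquad d_k\ge d_L\quad\text{for all }k\in[L-1]. \tag{4}
$$

*For $L\le4$, one exists if and only if (4) holds and*

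$$
\sum_{k=1}^{L-1}(d_k-d_L)\ \ge\ d_0-1-b,\qquad b=\begin{cases}0,&L\le3,\\ d_L-r,&L=4.\end{cases} \tag{5}
$$

The proof appears in Appendix B.2. It uses Lemma 2.2 to show that each extra hidden unit can account for at most one dimension of the range of $\Delta$. Combining the two theorems gives the following.

**Corollary 3.4.** *Let $d_0\ge2$, let the data be generic, and let all hidden layers have width $m$. A flat round minimum exists if and only if*

$$
m\ \ge\ \begin{cases}\max\Big\{d_0,\ d_L,\ d_L+\Big\lceil\dfrac{d_0-1-b}{L-1}\Big\rceil\Big\},&L\le4,\\[2mm] \max\{d_0,d_L\},&L\ge5.\end{cases}
$$

## 4 Conditioning of Flat Minima

We next measure how close to round a flat minimum can be without extra width. For architectures with $d_0=\dots=d_L=d$, define

$$
\kappa_L=\sup_{d,\,M,\,\Sigma}\ \inf_{w\in\Omega_F}\kappa(w),
$$

where $M$ ranges over invertible matrices and $\Sigma$ over positive definite ones.

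**Theorem 4.1.** *We have $\kappa_2=\infty$, $\ \kappa_3=2$, $\ 1.03<\kappa_4\le1.1$, and $\kappa_L=1$ for all $L\ge5$.*

The proof appears in Appendix C. The upper bounds come from explicit minima. All three lower bounds come from one family of $3\times3$ problems, in which flatness forces every $P_k$ and $Q_k$ to be diagonal.

## 5 Deep Matrix Factorization

We now take $\Sigma=I$, the setting of Kamber and Parhi (2025). The factors in Theorem 3.1 can blow up as $M$ approaches a singular matrix. A different construction avoids this and needs no extra width at low rank.

**Theorem 5.1.** *Let $\Sigma=I$, $L\ge5$, and $d_k\ge\max\{d_0,d_L\}$ for all $k\in[L-1]$. Every nonzero target has a flat round minimum with*

$$
\sigma_{\max}(W_k)\le\sqrt{L-1}\;\sigma_{\max}(M)^{1/L}\qquad\text{for all }k\in[L].
$$

Whitened data are not generic, so Theorem 3.3 does not apply to them. The next result shows that five layers are still needed, even if arbitrary sharpness is allowed.

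**Theorem 5.2.** *Let $\Sigma=I$, and let $M\in\mathbb R^{d\times d}$ be invertible with distinct singular values. If a round minimum exists, then*

$$
\sum_{k=1}^{L-1}(d_k-d)\ \ge\ \begin{cases}d-1,&L\le3,\\ d-2,&L=4.\end{cases}
$$

*Consequently, for $d\ge3$ and square layers, a round minimum exists if and only if $L\ge5$.*

At a round minimum, the linearization of GD with step size $1/\lambda$ removes the whole residual in one step, as the Gauss–Newton method does. For the nonlinear iteration we obtain the following.

**Corollary 5.3.** *For each $L\ge5$, there is a constant $c$, depending only on $L$, with the following property. Let $\sigma_{\max}(M)=1$, let $w^*$ be a minimum from Theorem 5.1, and suppose that $\varepsilon=\|w_0-w^*\|_2\le1/(2c)$. Then GD from $w_0$ with step size $1/(2L)$ converges to a minimizer, and*

$$
\mathcal L(w_t)\le(c\,\varepsilon)^{2t}\,\mathcal L(w_0)\qquad\text{for all }t\ge1.
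$$

Neither the radius nor the rate depends on the dimensions, the rank, or the conditioning of $M$. The proofs for this section appear in Appendix D.

## 6 Discussion

**A Flat Minimum Can Maximize Other Sharpness Measures.** At every flat minimum, the Hessian has rank at most $d_0d_L$ and eigenvalues at most $\lambda_\star$. A flat round minimum attains both bounds. It therefore maximizes every ordered eigenvalue over $\Omega_F$, and with them the trace and every Schatten norm. This is an extreme form of the disagreement between sharpness measures discussed by Kamber and Parhi (2025).

**The Known Flatness Criteria Miss These Minima.** Fang et al. (2026, Proposition 5) weaken the sufficient condition of Kamber and Parhi to $\sum_k\sigma_{\max}(Q_k)P_{k-1}\preceq G$. Suppose that a flat round minimum with square invertible factors satisfies it. Then (3) gives
$$\sum_kP_{k-1}\otimes\big(\sigma_{\max}(Q_k)I-Q_k\big)\preceq0,$$
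so each $Q_k$ is a multiple of the identity. Lemma 2.2 gives $Q_k=I$, whence $P_k=T$ for $k\ge1$ and $\Delta=0$. Outside this degenerate case, neither criterion detects the minimum.

**Limitations.** We prove existence and local convergence, and do not claim that standard initializations find round minima. Gradient flow conserves $W_{k+1}^\top W_{k+1}-W_kW_k^\top$ (Arora et al., 2018), so it can reach them only from suitably unbalanced starting points. We have not determined $\kappa_4$ exactly, or whether the bound $d-2$ in Theorem 5.2 is attained. An excess width of $d-1$ suffices there, by the first construction in Appendix B.2. For $L\ge5$ and $d_0>d_L$, we have not classified architectures with unequal hidden widths.

## 7 Conclusion

A linear network can have the least possible sharpness and condition number one at the same minimum. For generic square problems with at most four layers, this costs exactly $d-1$ additional hidden units in total. From five layers on, it costs none. It remains open whether a simple regularizer or training rule can steer GD toward these minima.

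## A Linear Algebra Background

*Proof of Lemma 2.2.* Suppose that no critical vector exists. Then the quadratic form of $I-T$ is definite on $\ker\Delta$. For $a=1+s$,

$$
G-a^{L-1}I-(L-1)a^{-1}T=\Delta-s(L-1)(I-T)+O(s^2).
$$

Taking a Schur complement shows that this matrix is positive definite for small $s$ of the appropriate sign. This contradicts (2).

Now let $v$ be critical, $u=Mv$, and $w\in\Omega_F$. Put $p_k=\|C_kv\|^2$ and $q_k=\|A_k^\top u\|^2$, so that $p_0=q_L=1$. Since $\langle C_kv,A_k^\top u\rangle=1$, we have $p_kq_k\ge1$. Flatness and the AM–GM inequality give

$$
L=v^\top Gv\ \ge\ \sum_{k=1}^Lp_{k-1}q_k\ \ge\ L\Big(\prod_{k=1}^{L-1}p_kq_k\Big)^{1/L}\ \ge\ L .
$$

Equality forces $p_{k-1}q_k=p_kq_k=1$, so all $p_k$ and $q_k$ equal $1$. Hence $C_kv=A_k^\top u$. Multiplying by $C_k^\top$ and by $A_k$ gives the two claims. ∎

The next lemma lets us prescribe $P_k$ and $Q_k$ in place of the weights. Its second part is an instance of the solvability criterion of Penrose (1955) for a pair of matrix equations.

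**Lemma A.1.** *(i) If $w\in\Omega$ and $Q_1\succ0$, then for every $k\in[L-1]$ we have $d_k\ge d_L$, $Q_k\succ0$, and*

$$
P_k=M^\top Q_k^{-1}M+E_k,\qquad E_k\succeq0,\qquad \operatorname{rank}E_k\le d_k-d_L. \tag{6}
$$

*(ii) Conversely, suppose that matrices $Q_k\succ0$ and $P_k$, $k\in[L-1]$, satisfy (6) and $\ker P_1\subseteq\dots\subseteq\ker P_{L-1}$. Then they arise from some $w\in\Omega$.*

*Proof.* (i) The matrix $A_1$ is surjective, hence so is every $A_k$. Thus $\Pi_k=I-A_k^\top Q_k^{-1}A_k$ is an orthogonal projection of rank $d_k-d_L$. Take $E_k=C_k^\top\Pi_kC_k$.

(ii) Write $E_k=N_k^\top N_k$, where $N_k$ has $d_k-d_L$ rows, and set

$$
\hat A_k=\begin{pmatrix}Q_k^{1/2}&0\end{pmatrix},\qquad \hat C_k=\begin{pmatrix}Q_k^{-1/2}M\\ N_k\end{pmatrix}.
$$

Then $\hat A_k\hat C_k=M$, $\hat A_k\hat A_k^\top=Q_k$ and $\hat C_k^\top\hat C_k=P_k$. With $^+$ denoting the pseudoinverse, define

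$$
W_1=\hat C_1,\qquad W_k=\begin{pmatrix}Q_k^{-1/2}\hat A_{k-1}\\ N_k\hat C_{k-1}^{+}\end{pmatrix}\quad(1<k<L),\qquad W_L=\hat A_{L-1}.
$$

For $1<k<L$, direct multiplication gives $\hat A_kW_k=\hat A_{k-1}$. Since $\ker\hat C_{k-1}=\ker P_{k-1}\subseteq\ker P_k\subseteq\ker N_k$, we also have $W_k\hat C_{k-1}=\hat C_k$. By induction, $A_k=\hat A_k$ and $C_k=\hat C_k$. ∎

**Lemma A.2.** *For any $\Delta\succeq0$, there are a basis $(\rho_i)$ of $\mathbb R^{d_0}$, an orthonormal basis $(u_i)$ of $\mathbb R^{d_L}$, and numbers $\delta_i\ge0$ such that*

$$
M=\sum_{i\le r}u_i\rho_i^\top,\qquad T=\sum_{i\le r}\rho_i\rho_i^\top,\qquad \Delta=\sum_{i\le d_0}\delta_i\rho_i\rho_i^\top .
$$

*Proof.* Two positive semidefinite matrices are simultaneously diagonalizable by congruence: whiten their sum on its range, and then diagonalize either one. After rescaling and reordering, this gives the formulas for $T$ and $\Delta$. Let $(\rho_i^*)$ be the dual basis. The vectors $M\rho_i^*$ are orthonormal for $i\le r$ and zero for $i>r$. Take the former as $u_1,\dots,u_r$ and complete them to an orthonormal basis. ∎

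**Lemma A.3.** *If $d_0\ge2$, almost every pair $(M,\Sigma)$ is generic.*

*Proof.* Almost every $M$ has full rank, and almost every $\Sigma$ has simple spectrum. For each of the finitely many eigendirections $e$ of such a $\Sigma$, the requirement $M^\top Me\in\mathbb Re$ is a nontrivial polynomial condition on $M$. This gives the first two conditions.

For the third, change variables to $(N,\Sigma)$ with $N=M\Sigma^{1/2}$. The real symmetric matrices with a repeated eigenvalue form an algebraic set $\mathcal D$ of codimension two (von Neumann and Wigner, 1929). For fixed $N$, every exceptional $\Sigma$ lies in $\mathcal D+\mathbb R\,N^\top N$, which has codimension at least one. Fubini's theorem completes the proof. ∎

## B Proofs from Section 3

### B.1 Proof of Theorem 3.1

Replace $\lambda_\star$ by $\lambda$ in the definitions of $G$ and $\Delta$. We still have $\Delta\succeq0$, so Lemma A.2 applies. Set

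$$
y_i=\sqrt{\frac{\delta_i}{2+\delta_i}},\qquad Y=\sum_{i\le r}y_iu_iu_i^\top,\qquad E_k=\frac1{L-1}\sum_{i>r}\delta_i\rho_i\rho_i^\top .
$$

Take $Q_2=I+Y$, $Q_4=I-Y$, and $Q_k=I$ otherwise. This is compatible with $Q_L=I$ because $L\ge5$. Define $P_k$ by (6). We have $\operatorname{rank}E_k\le d_0-r\le d_k-d_L$, and $P_1,\dots,P_{L-1}$ have the same kernel. Lemma A.1(ii) therefore provides a minimizer.

Since $(1+y_i)^{-1}+(1-y_i)^{-1}=2+\delta_i$,

$$
\sum_{k=0}^{L-1}P_k=I+(L-1)T+\Delta=G .
$$

Finally, $P_1=P_3$, so $K=G\otimes I+(P_1-P_3)\otimes Y=G\otimes I$. By (1), $H=\lambda I$. ∎

### B.2 Proof of Theorem 3.3

Let $v$ be critical. By the third genericity condition, $\ker\Delta=\mathbb Rv$, so $\operatorname{rank}\Delta=d_0-1$. We have $Gv=v+(L-1)Tv$. Hence $v$ and $Tv$ are linearly independent, since otherwise $v$ would be an eigenvector of both $T$ and $\Sigma$.

**Necessity.** Suppose that (3) holds. Multiplying it on the right by $v\otimes I$ and using Lemma 2.2 gives

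$$
v\otimes Q_1+Tv\otimes(Q_2+\dots+Q_L)=v\otimes I+(L-1)\,Tv\otimes I .
$$

Therefore

$$
Q_1=I,\qquad Q_2+\dots+Q_L=(L-1)I. \tag{7}
$$

Multiplying (3) by $I\otimes Mv$ instead gives $\sum_{k=0}^{L-1}P_k=G$, that is,

$$
\Delta=\sum_{k=1}^{L-1}(P_k-T). \tag{8}
$$

Since $Q_1=I$, Lemma A.1(i) gives $d_k\ge d_L$ and the representation (6). If $W_1z=0$, then $Mz=0$, and $\Delta z=0$ by (8). As $\ker\Delta=\mathbb Rv$ and $Mv\ne0$, this forces $z=0$. Hence $d_1\ge d_0$, which proves (4).

If every $Q_k$ equals $I$, then $\Delta=\sum_kE_k$, and comparing ranks gives (5). By (7), this covers $L\le3$. In the remaining case, $L=4$, $Q_2=I+Y$ and $Q_3=I-Y$ with $Y\ne0$. Then

$$
K=(I+P_1+P_2+P_3)\otimes I+(P_1-P_2)\otimes Y. \tag{9}
$$

The first term is $G\otimes I$, so $P_1=P_2$. Consider the subspace

$$
\mathcal N=\big\{z:\ E_1z=E_2z=E_3z=0,\ \ (Q_2^{-1}-I)Mz\in\operatorname{range}M\big\}.
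$$

Its codimension is at most $\sum_k(d_k-d_L)+d_L-r$. For $z\in\mathcal N$,

$$
M^\top(Q_2^{-1}-I)Mz=(P_2-P_1)z=0 .
$$

Thus $(Q_2^{-1}-I)Mz$ lies in $\operatorname{range}M\cap\ker M^\top=\{0\}$, and so $YMz=0$. It follows that $P_kz=Tz$ for $k=1,2,3$, and (8) gives $\Delta z=0$. Hence $\dim\mathcal N\le1$, which proves (5).

**Sufficiency.** Assume (4) and (5), and apply Lemma A.2. Exactly one $\delta_i$ vanishes. Its index is at most $r$ because $Mv\ne0$, so we may take it to be $i=1$.

By (5), we can partition $\{2,\dots,d_0\}$ into sets $S_0,S_1,\dots,S_{L-1}$ with $|S_0|\le b$ and $|S_k|\le d_k-d_L$ for $k\ge1$. We can also put every index $i>r$ in $S_1$. Indeed, if such indices exist, then $r=d_L$, and $d_1-d_L\ge d_0-r$ by (4).

*First construction: $b=0$.* Take $Q_k=I$ and $E_k=\sum_{i\in S_k}\delta_i\rho_i\rho_i^\top$. Then $P_1\succ0$ and $\ker P_k=\ker M$ for $k\ge2$, so Lemma A.1(ii) applies. Since $\sum_kE_k=\Delta$, we obtain (3).

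*Second construction: $b>0$.* Here $L=4$ and $r=d_0$. We take $Q_1=I$, $Q_2=I+Y$ and $Q_3=I-Y$ with $Y$ block diagonal, and arrange that $P_k=\sum_ip_{k,i}\rho_i\rho_i^\top$. By (9), it suffices to have

$$
p_{1,i}=p_{2,i},\qquad p_{1,i}+p_{2,i}+p_{3,i}=3+\delta_i\qquad\text{for all }i. \tag{10}
$$

Start from $E_k=0$. Let $Y$ vanish on every basis vector not mentioned below, including $u_1$.

- For $i\in S_1$, choose $y\in(-1,0]$ with $\frac2{1+y}+\frac1{1-y}=3+\delta_i$, which is possible by continuity. Set $Yu_i=yu_i$ and add $\frac{-y}{1+y}\rho_i\rho_i^\top$ to $E_1$. Then $(p_{1,i},p_{2,i},p_{3,i})=(\frac1{1+y},\frac1{1+y},\frac1{1-y})$.
- For $i\in S_2$, let $y=\delta_i/(1+\delta_i)$. Set $Yu_i=yu_i$ and add $\frac y{1+y}\rho_i\rho_i^\top$ to $E_2$. The triple is $(1,1,1+\delta_i)$.
- For $i\in S_3$, add $\delta_i\rho_i\rho_i^\top$ to $E_3$. The triple is again $(1,1,1+\delta_i)$.
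- For $i\in S_0$, choose an unused index $i'\in\{r+1,\dots,d_L\}$ and let $y=\sqrt{\delta_i/(2+\delta_i)}$. On the span of $u_i$ and $u_{i'}$, set
$$
Y=y\begin{pmatrix}y&\sqrt{1-y^2}\\ \sqrt{1-y^2}&-y\end{pmatrix}.
$$
On this block $Y^2=y^2I$, so $(I\pm Y)^{-1}=(I\mp Y)/(1-y^2)$. The triple is $(1,1,\frac{1+y^2}{1-y^2})=(1,1,1+\delta_i)$.

In every case (10) holds. All $P_k$ and $Q_k$ are positive definite and $\operatorname{rank}E_k\le|S_k|$, so Lemma A.1(ii) provides the minimizer. ∎

## C Proof of Theorem 4.1

The case $L\ge5$ follows from Theorem 3.1.

**Upper bounds.** Use Lemma A.2, and apply Lemma A.1(ii) with $Q_1=I$ and $E_k=0$.

For $L=3$, take $Q_2=\sum_i(1+\delta_i)^{-1}u_iu_i^\top$. Then $P_1=T$, $P_2=T+\Delta$, and

$$
K=G\otimes I-T\otimes(I-Q_2).
$$

Since $T\preceq G/2$ and $0\preceq I-Q_2\preceq I$, we get $\frac12G\otimes I\preceq K\preceq G\otimes I$. This minimum is flat and has $\kappa\le2$.

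For $L=4$, take $Q_2=I+Y$ and $Q_3=I-Y$, and define $Y$ and $D$ by

$$
Y=\sum_i\frac{\delta_i}{1+\delta_i}u_iu_i^\top,\qquad D=\sum_i\frac{\delta_i}{1+2\delta_i}\rho_i\rho_i^\top .
$$

Then $P_1=T$, $P_2=T-D$ and $P_3=T+\Delta$. By (9), $K=G\otimes I-D\otimes(I-Y)$. The inequality

$$
(1+2\delta)(3+\delta)-11\delta=2(\delta-1)^2+1>0
$$

gives $11D\preceq3T+\Delta\preceq G$. Hence $\frac{10}{11}G\otimes I\preceq K\preceq G\otimes I$, and this flat minimum has $\kappa\le1.1$.

**Lower bounds.** Put $n=L-1$ and fix $\delta>0$. For $\varepsilon\in(0,1)$, let

$$
M=\operatorname{diag}(\varepsilon,\varepsilon^{-1},\varepsilon^{-1}),\qquad \Sigma^{-1}=I+nT+\operatorname{diag}(0,0,\delta\varepsilon^{-2}),\qquad v_\pm=\frac{(1,\pm\varepsilon,0)^\top}{\sqrt{1+\varepsilon^2}} .
$$

We have $\|v_\pm\|=\|Mv_\pm\|=1$. The eigenvalue in (2) equals $1$ at $a=1$. For any $a$, testing with $\Sigma^{-1/2}v_\pm$ shows that it is at least $(a^n+n/a)/L\ge1$. Thus the data are normalized, $G=\Sigma^{-1}$, and both $v_\pm$ are critical.

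By Lemma 2.2 and symmetry, every flat minimum satisfies

$$
P_k=\operatorname{diag}(\varepsilon^2,\varepsilon^{-2},\varepsilon^{-2}x_k),\qquad Q_k=\operatorname{diag}(1,1,y_k)\qquad(k\in[n])
$$

for some $x_k,y_k>0$. The layers are square, so (6) gives $x_ky_k=1$. Put $y_L=1$. The matrix $H/\lambda_\star$ is diagonal, and four of its diagonal entries are

$$
\frac{y_1+\varepsilon^2\sum_{k=2}^Ly_k}{1+n\varepsilon^2},\qquad
\frac{\varepsilon^2y_1+\sum_{k=2}^Ly_k}{\varepsilon^2+n},\qquad
\frac{\varepsilon^2+\sum_{k=1}^nx_k}{\varepsilon^2+n+\delta},\qquad
\frac{\varepsilon^2y_1+\sum_{k=1}^nx_ky_{k+1}}{\varepsilon^2+n+\delta}.
$$

Suppose that $\kappa_L<1/\theta$ for some $\theta\in(0,1)$. Then for each $\varepsilon$, some flat minimum has all four entries in $[\theta,1]$. The upper bounds keep every $x_k$ and $y_k$ bounded as $\varepsilon\to0$. Passing to a subsequential limit, we obtain positive numbers with $x_ky_k=1$ and

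$$
y_1,\qquad \frac1n\sum_{k=2}^Ly_k,\qquad \frac1{n+\delta}\sum_{k=1}^nx_k,\qquad \frac1{n+\delta}\sum_{k=1}^nx_ky_{k+1}\quad\in[\theta,1]. \tag{11}
$$

*Depth two.* Here (11) gives $1=x_1y_1\ge\theta^2(1+\delta)$, which fails for large $\delta$. Hence $\kappa_2=\infty$.

*Depth three.* Here (11) gives $y_2\ge2\theta-1$ and $x_2\ge\theta(2+\delta)-1/\theta$. If $\theta>1/2$, this contradicts $x_2y_2=1$ for large $\delta$. Hence $\kappa_3\ge2$.

*Depth four.* Take $\delta=2$ and $\theta=0.97$, and put $s=2-y_2-y_3$. The first three conditions in (11) give

$$
1\le x_1<1.04,\qquad 0\le s\le0.09,\qquad x_2+x_3>3.8 .
$$

Subtracting the third sum in (11) from the fourth gives

$$
g:=x_1(y_2-1)+x_2(y_3-1)=(y_2-1)(x_1-x_2)-sx_2\le0.15 .
$$

The convex function $1/y+1/(1.91-y)$ is below $3.8$ at both ends of $[1/3,\,1.59]$. Since $y_3\ge1.91-y_2$, it follows that $y_2$ lies outside this interval.

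- If $y_2>1.59$, then $x_2<0.63$ and $g>0.59\cdot0.37-0.09\cdot0.63>0.16$.
- If $y_2<1/3$, then $x_2>3$ and $g>\frac23(x_2-1.04)-0.09x_2>1$.

Both contradict $g\le0.15$. Hence $\kappa_4\ge1/0.97>1.03$. ∎

## D Proofs from Section 5

### D.1 Proof of Theorem 5.1

By scaling, assume that $\sigma_{\max}(M)=1$. We must achieve $K=LI$.

It suffices to treat $m\times m$ targets and layers, where $m=\max\{d_0,d_L\}$. Indeed, pad $M$ with zeros, factor the padded matrix, and delete the added columns of $W_1$ or rows of $W_L$. This replaces $K$ by a principal submatrix. Wider hidden layers can be filled with zeros without changing $K$.

Put $n=L-1\ge4$. For $z\in[0,1/n)$, define

$$
x_0=1,\qquad x_2=1+2z,\qquad x_n=1-nz,\qquad x_k=1+z\quad\text{for }k\in[n]\setminus\{2,n\},
$$

and let $x_L=n/\sum_{k=1}^nx_k^{-1}$ be the harmonic mean of $x_1,\dots,x_n$. We claim that, for all $z$ and $z'$,

$$
\sum_{k=1}^Lx_{k-1}(z')\,\frac{x_L(z)}{x_k(z)}=L. \tag{12}
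$$

The terms $k=1$ and $k=3$ have the same denominator, and $x_0(z')+x_2(z')=2(1+z')$. For every other $k\le n$, we have $x_{k-1}(z')=1+z'$. The first $n$ terms therefore sum to
$$(1+z')\,x_L(z)\sum_{k\le n}x_k(z)^{-1}=n(1+z').$$
The last term is $1-nz'$, which proves (12).

Let $\omega_k=\sqrt{x_k/x_{k-1}}$. Then $\omega_k^2\le5/4$ for $k\le n$, and

$$
\omega_L^2=\frac{n}{1+x_n\sum_{k=1}^{n-1}x_k^{-1}}\le n .
$$

Every $\omega_k$ extends continuously to $[0,1/n]$. Their product equals $1$ at $z=0$ and $0$ at $z=1/n$.

Take a singular value decomposition $M=U\operatorname{diag}(s_i)V^\top$, and choose $z_i\in[0,1/n]$ with $\prod_k\omega_k(z_i)=s_i$. Put $D_k=\operatorname{diag}(\omega_k(z_1),\dots,\omega_k(z_m))$ and

$$
W_1=D_1V^\top,\qquad W_k=D_k\quad(1<k<L),\qquad W_L=UD_L .
$$

This is a minimizer with the stated norm bounds. In the basis $V\otimes U$, the matrix $K$ is diagonal with entries

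$$
\sum_{k=1}^L\ \prod_{l<k}\omega_l(z_i)^2\prod_{l>k}\omega_l(z_j)^2 .
$$

These equal $L$ by (12) when $z_i,z_j<1/n$, and by continuity otherwise. ∎

### D.2 Proof of Theorem 5.2

Let $K=\mu I$ and $e=\sum_k(d_k-d)$. Put $\tilde Q_k=M^{-1}Q_kM^{-\top}$, so that $\tilde Q_L=T^{-1}$. Applying Lemma A.1(i) to the transposed factorization gives, for $k\in[L-1]$,

$$
\tilde Q_k=P_k^{-1}+F_k,\qquad F_k\succeq0,\qquad\operatorname{rank}F_k\le d_k-d .
$$

Roundness becomes

$$
\sum_{k=1}^LP_{k-1}\otimes\tilde Q_k=\mu\,I\otimes T^{-1}. \tag{13}
$$

Write $X^\circ$ for the traceless part of $X$. In the identity $K=\mu I$, take the traceless part of the first tensor factor, and either the traceless part or the trace of the second. This gives

$$
\sum_{k=2}^{L-1}P_{k-1}^\circ\otimes Q_k^\circ=0,\qquad P_{L-1}^\circ\in\operatorname{span}\{P_1^\circ,\dots,P_{L-2}^\circ\}. \tag{14}
$$

**Step 1: the scalar cases.** Suppose that $P_1^\circ=\dots=P_{L-2}^\circ=0$. By (14), $P_k=a_kI$ for every $k<L$. Then (13) reads

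$$
\sum_{k=1}^{L-1}a_{k-1}F_k=(\mu-a_{L-1})T^{-1}-\Big(\sum_{k=1}^{L-1}\frac{a_{k-1}}{a_k}\Big)I .
$$

The sum in parentheses is positive and $T$ has simple spectrum, so the right side has rank at least $d-1$. Hence $e\ge d-1$. If $Q_2^\circ=\dots=Q_{L-1}^\circ=0$, the same argument applies to the transposed factorization, which is also round. By (14), one of these two cases occurs whenever $L\le3$.

**Step 2: reduction to one matrix.** Let $L=4$ and assume that neither case occurs. By (14), there is a traceless symmetric $X\ne0$ such that

$$
P_k=a_k(I+c_kX)\quad(0\le k\le3),\qquad a_k>0,\qquad c_0=0,\qquad(c_1,c_2)\ne(0,0).
$$

Comparing the coefficients of $I$ and $X$ in the first factor of (13) gives

$$
\sum_{k=1}^3a_{k-1}\tilde Q_k=(\mu-a_3)T^{-1},\qquad \sum_{k=1}^3a_{k-1}c_{k-1}\tilde Q_k=-a_3c_3T^{-1}. \tag{15}
$$

The first identity shows that $\mu>a_3$. Thus $\tau=a_3c_3/(\mu-a_3)$ has the sign of $c_3$. Put $\gamma_k=a_{k-1}(c_{k-1}+\tau)$. Eliminating $T^{-1}$ from (15) gives $\sum_k\gamma_k\tilde Q_k=0$, that is,

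$$
\sum_{k=1}^3\gamma_kF_k=-\phi(X),\qquad \phi(s)=\sum_{k=1}^3\frac{\gamma_k}{a_k(1+c_ks)}. \tag{16}
$$

**Step 3: $\phi$ is not identically zero.** The functions $1/(1+cs)$ are linearly independent for distinct $c$. The three coefficients of $\phi$ have the signs of $\tau$, $c_1+\tau$ and $c_2+\tau$. Suppose that $\phi\equiv0$.

- If $\tau=0$, then $c_3=0$ and the first term vanishes. If $c_2\ne0$, the third term is a nonzero constant that the second cannot cancel. Hence $c_2=0$, and then $c_1=0$, a contradiction.
- If $\tau\ne0$ and $c_1=c_3$, then the second coefficient has the sign of $\tau$. It can be canceled only if $c_2=c_1$. But then all three coefficients have the same sign, a contradiction.
- If $\tau\ne0$ and $c_1\ne c_3$, then canceling the first term requires $c_2=c_1$. The third term must vanish by itself, so $c_1+\tau=c_2+\tau=0$. Only the first term remains, a contradiction.

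**Step 4: counting dimensions.** Clearing denominators shows that $\phi$ has at most two zeros on the spectrum of $X$, and at most one if some $\gamma_k=0$. Thus $\mathcal V=\ker\phi(X)$ splits as $\mathcal V_1\oplus\mathcal V_2$, where each summand is an eigenspace of $X$ or zero.

Let $\mathcal N=\bigcap_k\ker F_k$ and $\nu=\dim\mathcal N\ge d-e$. By (16), $\mathcal N\subseteq\mathcal V$. By the first identity in (15), $T^{-1}$ acts as a scalar on $\mathcal N\cap\mathcal V_j$. Hence $\dim(\mathcal N\cap\mathcal V_j)\le1$.

If some $\gamma_k=0$, we may take $\mathcal V_2=0$, so $\nu\le1$ and $e\ge d-1$. Otherwise, summing $\nu+\dim\mathcal V_j-\dim\mathcal V\le1$ over $j=1,2$ gives

$$
2\nu-\dim\mathcal V\le2 .
$$

Write $F_k=R_k^\top R_k$, where $R_k$ has $d_k-d$ rows, and stack these into $R\in\mathbb R^{e\times d}$. Then $\ker R=\mathcal N$, and (16) says that $R^\top\Gamma R=-\phi(X)$ for an invertible diagonal matrix $\Gamma$. The subspaces $\Gamma R\mathcal V$ and $\operatorname{range}R$ of $\mathbb R^e$ are therefore orthogonal. Consequently,

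$$
e\ \ge\ (\dim\mathcal V-\nu)+(d-\nu)\ \ge\ d-2 .
$$

The final assertion of the theorem follows from these bounds and Theorem 5.1. ∎

### D.3 Proof of Corollary 5.3

On the unit ball around $w^*$, every factor has spectral norm at most $1+\sqrt{L-1}$. By the product rule, there is a number $\beta$, depending only on $L$, that bounds both $\sigma_{\max}(J)$ and the Lipschitz constant of $J$ on this ball.

Put $\eta=1/(2L)$ and $\gamma=\eta\beta^2$. A GD step is $w^+=w-2\eta J(w)^\top f(w)$, and roundness gives $2\eta J(w^*)J(w^*)^\top=I$. Suppose that $w$ and $w^+$ lie in the ball. Taylor's theorem and the bound $\|f(w)\|\le\beta\|w-w^*\|$ give

$$
\begin{aligned}
\|f(w^+)\|&\le\sigma_{\max}\big(I-2\eta J(w)J(w)^\top\big)\|f(w)\|+2\eta^2\beta^3\|f(w)\|^2\\
&\le(4\gamma+2\gamma^2)\,\|w-w^*\|\,\|f(w)\|.
\end{aligned} \tag{17}
$$

Let $c=(1+4\gamma)(1+4\gamma+2\gamma^2)$. We show by induction that

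$$
\|w_t-w^*\|\le(1+4\gamma)\varepsilon,\qquad\|f(w_t)\|\le(c\varepsilon)^t\|f(w_0)\| .
$$

Assume both bounds up to time $t$. Since $c\varepsilon\le1/2$,

$$
\|w_{t+1}-w^*\|\le\varepsilon+2\eta\beta\sum_{s\le t}\|f(w_s)\|\le(1+4\gamma)\varepsilon\le\tfrac12 .
$$

Hence (17) applies and gives the second bound at time $t+1$. The step lengths are summable, so the iterates converge, and the claim follows from $\mathcal L=\|f\|^2$. ∎
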